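\documentclass[pre,onecolumn]{revtex4}

\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\ath}{tanh^{-1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Lifetime of Bray--Moore States in the Low-Temperature SK Spin Glass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the lifetime of the TAP states that dominate the annealed complexity of the SK model, at any sufficiently low fixed temperature $T$, counting the solutions that obey Plefka's inequality. Such a state is a spinodal of the true Gibbs measure. The Gibbs measure restricted to a suitable Hamming ball has the TAP magnetizations and free energy, and its free-energy profile is cubic. Glauber dynamics started from this measure leaves the ball, and moves a macroscopic distance beyond it, in a time of exact order $N^{1/3}$. As $N\to\infty$ and then $T\to0$, this time divided by $\frac12(NT^2)^{1/3}$ converges in law to the explosion time of $dv=\frac12v^2dt+\sqrt2\,dB$.
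\end{abstract}

\maketitle

What is counted by the complexity of the SK model has been unclear ever since Bray and Moore \cite{BM80} (BM) calculated the average number of solutions of the TAP equations \cite{TAP}. Aspelmeier, Bray and Moore \cite{ABM} (ABM) found that the Hessian at a dominant solution has one null eigenvalue below a positive band. The solutions occur as minimum--saddle pairs, which merge into inflection points as $N\to\infty$. Parisi and Rizzo \cite{PR} traced the null eigenvalue to broken supersymmetry. This picture settled a paradox in the counting, but it put the physical meaning of the solutions in doubt. An inflection point has no barrier, and the TAP free energy is only an approximation, with corrections larger than the splitting of the pair. Aspelmeier and Moore \cite{AM} estimate the barrier to be of order $N^{-2}$ and infer that these solutions play no part in the dynamics. Do they describe states of the spins at all, and if so, how long do such states last? We answer both questions at low temperature, within the annealed ensemble used by BM and ABM.

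Recent work on the TAP complexity has been static. It includes rigorous bounds on the annealed count \cite{FMM}, rigorous results on the generalized TAP free energy \cite{Boursier,Pei}, and new replica and supersymmetric calculations \cite{DL,KD}. Exponentially long trapping is known at low temperature \cite{Sellke}, but it comes from configurations with a gap in their local fields, which are exponentially rare in the annealed count. In mean-field models without disorder, the time scale $N^{1/3}$ is familiar at a spinodal \cite{MMR,Cuff}, which is reached by tuning the field or the temperature. Here nothing is tuned: counting the solutions selects spinodals. To our knowledge the lifetime of the BM states has not been determined before.

Let $J$ be a GOE matrix, with variance $1/N$ off the diagonal and $2/N$ on it, as in \cite{FMM}. The Gibbs weight of $\sigma\in\{\pm1\}^N$ is $e^{\beta\sigma\cdot J\sigma/2}$, with $\beta=1/T$. For $m\in(-1,1)^N$ we write $\av{\cdot}$ for an average over sites, and
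\[
x_i=\ath m_i,\qquad d_i=1-m_i^2,\qquad q=\av{m^2},\qquad \theta=\beta^2(1-q).
\]
The TAP free energy (multiplied by $\beta$) is
\begin{equation}
F(m)=-\frac\beta2\,m\cdot Jm-\frac N4\beta^2(1-q)^2-N\ln2+\sum_i\Big(\frac12\ln d_i+m_ix_i\Big).
\end{equation}
A \emph{TAP state} is a stationary point of $F$ that obeys Plefka's inequality \cite{Plefka}:
\begin{equation}
\beta Jm=x+\theta m,\qquad x_p\equiv1-\beta^2\av{d^2}\ge0. \label{TAP}
\end{equation}
The \emph{annealed ensemble} is the law of the pair $(J,m)$ given by
\[
\mathbf P_N(\mathcal A)=\frac{\E\,\#\{\text{TAP states }m:(J,m)\in\mathcal A\}}{\E\,\#\{\text{TAP states}\}}.
\]

Given $m$, let $Y(\sigma)$ be the number of sites with $\sigma_i\neq\operatorname{sign}m_i$. TAP theory predicts that its mean is $k=\sum_i(1-|m_i|)/2$. Put
\[
X=(Y-k)/k^{2/3},\qquad \mathsf B=\{\sigma:Y\le k\}.
\]
Let $G$ be the Gibbs measure rescaled so that $G(\mathsf B)=1$, and let $\mu$ be its restriction to $\mathsf B$. We run heat-bath Glauber dynamics $\sigma_t$ on the whole cube, with each spin updated at rate one and $\sigma_0\sim\mu$. Its law is $P_\mu$. Let $\tau_0$ be the first time that $Y>k$, and $\tau$ the first time that $Y\ge(1+\epsilon)k$. Finally put
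\[
Z_\gamma(v)=e^{\gamma v^3}\Big/\int_{-\infty}^0e^{\gamma u^3}du,
\]
and let $\zeta$ be the explosion time of $dv=\frac12v^2dt+\sqrt2\,dB$, started with density $Z_{1/6}$ on $(-\infty,0)$.

Constants $C,c$ are absolute, while $C_\beta,c_\beta,O_\beta$ may depend on $\beta$. We always take $N\ge N_0(\beta)$. The symbol $o_N(1)$ denotes a quantity that vanishes as $N\to\infty$ at fixed $\beta$, and $o_\beta(1)$ one bounded by a function of $\beta$ that vanishes as $\beta\to\infty$. ``With overwhelming probability'' (w.o.p.)\ means with probability $1-O(N^{-D})$ for every $D$.

\begin{theorem}
There is a $\beta_0$ such that for every fixed $\beta\ge\beta_0$, and a sufficiently small $\epsilon=\epsilon(\beta)>0$, the following hold w.o.p.\ under $\mathbf P_N$.

(a) The solution describes a state of the spins: $k=(1+O(1/\beta))N/8\beta^2$, and
\[
\ln\sum_{\sigma\in\mathsf B}e^{\beta\sigma\cdot J\sigma/2}=-F(m)+O_\beta(\ln N),\qquad
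\big\|\mu\big((\sigma-m)(\sigma-m)^{\sf T}\big)\big\|\le C_\beta N^{1/3}.
\]

(b) The state is a spinodal: for some $\gamma=\gamma(m)=\frac16+o_\beta(1)$ and every fixed real $a$,
\[
G(X\le a)=\int_{-\infty}^aZ_\gamma(v)\,dv+o_N(1).
\]

(c) Its lifetime is of order $N^{1/3}$: for every fixed $a\ge1$,
\[
P_\mu\big(a^{-1}k^{1/3}\le\tau_0\le\tau\le ak^{1/3}\big)\ge1-Ca^{-1/3}-o_N(1).
\]
Moreover $P_\mu(\sigma_t\in\mathsf B)\le C(k^{1/3}/t)^{1/2}+e^{-c_\beta N}$ for all $t>0$.

(d) The L\'evy distance between the laws of $\tau/k^{1/3}$ and $\zeta$ is $o_\beta(1)$.
\end{theorem}

The proof is modelled on the fictive free energy $F_q$ of ABM, in which the soft mode is removed by holding one parameter fixed. We do the same to the Gibbs measure, by tying $Y$ to a parameter with a spring. We show that the tied measures relax in a time of order one, use this to compute their free energy, and then release the spring.

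\medskip
We begin by describing a typical $m$. Put $\Delta_0=(\av{mx}/q-\theta)/2$, $w_i=x_i-\Delta_0m_i$, and
\begin{equation}
A_1=\av{dmw},\quad A_2=\av{dw^2},\quad A_3=\av{dm^2},\qquad
\kappa=(q-A_1)^2+A_3(\theta q-A_2)-2\beta^2q^2A_3. \label{kappa}
\end{equation}
The equation $\kappa=0$ is the identity $2\beta^2H=1$ that ABM observed numerically. Let $p_i=(1-|m_i|)/2$ and $\tilde p_i=e^{-(2-1/\beta)|x_i|}\ge p_i$. Call $x$ \emph{regular} if
\begin{gather}
\max_i|x_i|\le\ln N,\qquad \av{x^2}\le C\beta^2,\qquad \av{x^21_{|x|>\beta^{3/2}}}\le1,\qquad \av{mx}\ge\beta/2,\label{R1}\\
8\beta^2k/N=1+O(1/\beta),\qquad \sum_i\tilde p_i=(1+o_\beta(1))k,\qquad \sum_i\tilde p_i^2\le\beta^{-1/2}k,\label{R2}\\
|\kappa|\le C_\beta N^{-2/5}.\label{R3}
\end{gather}
A regular $x$ has $\beta^2\av{d^2}\le\frac12$. Let $\PP_x$ be the law of $J$ conditioned on $\beta Jm=x+\theta m$.

\begin{lemma}\label{L1}
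An event that holds w.o.p.\ under $\PP_x$, uniformly over regular $x$, holds w.o.p.\ under $\mathbf P_N$.
\end{lemma}

\begin{proof}
Let $A=\operatorname{diag}(1/d_i+\theta)-\beta J-2\beta^2mm^{\sf T}/N$ be the Hessian, and let $\mathcal D=e^{N\theta^2/2\beta^2}\prod_id_i^{-1}$. The vector $\beta Jm$ has covariance $\beta^2(qI+mm^{\sf T}/N)$. The Kac--Rice formula \cite{AW} therefore shows that $\mathbf P_N(\mathcal A)$ is proportional to
\begin{equation}
\int_{x_p\ge0}\rho(x,\Delta)\,\frac{\E_x[|\det A|1_{\mathcal A}]}{\mathcal D}\,dx\,d\Delta,\qquad
\rho=e^{-N\Delta^2/2\beta^2-N\Delta(1-q)}\prod_i\varphi_{\beta^2q}(x_i-\Delta m_i),\label{KR}
\end{equation}
where $\varphi_a$ is the centred Gaussian density of variance $a$. We claim that
\begin{equation}
\E_x(\det A)^2\le N^C(1+\av{x^2})^2\mathcal D^2\quad(x_p\ge0),\qquad
\E_x|\det A|\ge N^{-C}\mathcal D\quad(x\text{ regular}).\label{det}
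\end{equation}

We use the duality formula for the GOE with a source \cite{duality}. If $D$ is symmetric with eigenvalues $D_i$, and $W$ is a GOE matrix of the same size with off-diagonal variance $1/N$, then for $r=1,2$
\[
\E\det(D-\beta W)^r=\E\prod_i\prod_{a=1}^r\big(D_i+{\rm i}\beta t_a/\sqrt N\big),
\]
where $t$ has density proportional to $\prod_{a<b}(t_a-t_b)^4e^{-|t|^2/2}$. Take $D_i=1/d_i+\theta$ and shift each $t_a$ by ${\rm i}\theta\sqrt N/\beta$. The right-hand side becomes
\begin{equation}
\mathcal D^r\,\E\prod_{i,a}\big(1+{\rm i}\beta t_ad_i/\sqrt N\big)e^{-{\rm i}\beta t_ad_i/\sqrt N}.\label{dual}
\end{equation}
If $x_p\ge0$ the product has modulus at most $\prod_a(1+t_a^2/N)^{N/2}$, so (\ref{dual}) is at most $N^C\mathcal D^r$.

Let $\Pi$ be the projector orthogonal to $m$. At fixed $\Pi W\Pi$, $\det(D-\beta W)$ is a quadratic polynomial $\mathcal P$ in the $N$ independent standardized coordinates of $Wm$. Conditioning, and adding the term in $mm^{\sf T}$, amounts to evaluating $\mathcal P$ at a point $u$ with $|u|^2\le C_\beta N(1+\av{x^2})$. Expansion in Hermite polynomials gives $\mathcal P(u)^2\le C(N+|u|^2)^2\E\mathcal P^2$. This proves the first bound in (\ref{det}).

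For the second, note that $Am$ is deterministic under $\PP_x$. Choose an orthonormal basis whose first vector is $m/|m|$ and whose first two vectors span a plane containing $Am$. Then $\det A$ is affine in the independent Gaussian $A_{22}$, with slope $A_{11}\det A'$, where $A'$ is the remaining block of size $N-2$. By (\ref{R1}) and convexity, $A_{11}=\av{\sinh^2x-mx}/q-2\beta^2q\ge1$. Hence $\E_x|\det A|\ge cN^{-1/2}|\E\det A'|$. Write the eigenvalues of $\E A'$ as $1/d_i'+\theta$. The $d'_i$ interlace with the $d_i$, so their sums and sums of squares differ by $O(1)$, and $\prod d_i\ge N^{-4}\prod d_i'$. The contour shift and dominated convergence give
\[
\E\det A'=\big(x_p^{-1/2}+o_N(1)\big)\,e^{N\theta^2/2\beta^2}\prod_i(1/d'_i),
\]
which completes (\ref{det}). By Cauchy--Schwarz, it remains to show that irregular $x$ carry a superpolynomially small fraction of the weight $(1+\av{x^2})\rho$ on $\{x_p\ge0\}$.

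Put $\delta=\Delta/\beta$ and, for a large constant $C_*$,
\begin{align*}
R&=\{0.3\le\delta\le0.7,\ q\ge\tfrac12,\ \av{x^2}\le2C_*\beta^2\},\\
R'&=\{0.4\le\delta\le0.6,\ q\ge\tfrac34,\ \av{x^2}\le C_*\beta^2\}.
\end{align*}
For $q\ge\frac12$ we have $\rho\le e^{-N\delta^2/2-N(\Delta-1)(1-q)}\prod_i\varphi_{\beta^2}(x_i-\Delta m_i)$. Each factor of the product has integral at most $1+|\delta|$. As $\beta\to\infty$ this integral tends, locally uniformly, to $2\Phi(\delta)$, where $\Phi$ is the normal distribution function. The strictly concave function $\Sigma(\delta)=-\delta^2/2+\ln2\Phi(\delta)$ has its maximum $\Sigma_0=0.199\ldots$ at $\delta=0.506\ldots$. Restricting to $\min|x_i|\ge\sqrt\beta$ shows that $\rho(R')\ge e^{N(\Sigma_0-o_\beta(1))}$.

On $\{x_p\ge0\}$ we have $1-q\le1/\beta$. The exponent there is thus at most $\Sigma(\delta)+\max(-\delta,0)+o_\beta(1)$, and $\Sigma(\delta)+|\delta|\le\frac12(1-\sqrt{2/\pi})^2<0.03$ for $\delta\le0$. When $0.3\le\delta\le0.7$, the condition $q<\frac34$ costs a factor $e^{-c\beta N}$, and $\av{x^2}>C_*\beta^2$ costs $e^{-N}$ by Chernoff's bound. So $(R\cup\{x_p\ge0\})\setminus R'$ has weight at most $e^{-cN}\rho(R')$, even with the factor $1+\av{x^2}$.

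On $R'$ we use changes of variable. In this paragraph and the next, $w=x-\Delta m$. Let $f$ be a function of one variable, either in $C_c^\infty$ or equal to $m$ or $w$. For small $a$, the map $x_i\mapsto x_i+af(x_i)$ sends $R'$ into $R$ and multiplies $\rho\,dx$ by $\exp(NaS_f+O_{\beta,f}(Na^2))$, where
\[
S_f=\av{f'+f\psi'},\qquad \psi(x)=\lambda m^2-\frac{w^2}{2\beta^2q},\qquad
\lambda=\Delta-\frac1{2q}+\frac{\av{w^2}}{2\beta^2q^2}=\Delta+O(1).
\]
Take $a$ to be a small multiple of $\pm N^{-2/5}$. It follows that $|S_f|\le N^{-2/5}$ outside a superpolynomially small fraction of $\rho(R')$. In the same way, shifting $\Delta$ gives $|\Delta-\Delta_0|\le N^{-2/5}$, and halving one coordinate gives $\max|x_i|\le\ln N$. At $\Delta=\Delta_0$, direct substitution gives
\[
S_m=2\lambda A_3-\frac{\Delta(q-A_1)}{\beta^2q},\qquad
S_w=-2\lambda(q-A_1)-\frac{\Delta(\theta q-2\beta^2q^2-A_2)}{\beta^2q}.
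\]
Thus $(q-A_1)S_m+A_3S_w=-\Delta\kappa/\beta^2q$, which proves (\ref{R3}). This is an elementary form of the Ward identity of \cite{PR}.

Suppose that $S_f\to0$ along a sequence of points of $R'$, for $f=w$ and for a countable dense set of $f\in C_c^\infty$. Then any limit of the empirical laws has the BM density proportional to $e^\psi$, with the limiting parameters. The choice $f=w$ shows that second moments converge too. By compactness it suffices to check the remaining conditions for these densities, with $\Delta/\beta\in[0.4,0.6]$, $\lambda=\Delta+O(1)$ and $\kappa=0$. Such a density is of order $\beta^{-1}e^{-\lambda d}$ for $|x|\le\beta$, and at most $C\beta^{-1}e^{-\lambda d-x^2/4\beta^2}$ everywhere. Substituting $|x|=\frac12\ln\beta+x'$ gives
\[
\av{e^{-a|x|}}\asymp\beta^{-1-a/2}\ \ (1\le a\le4),\qquad \av{\tilde p-p}=O(\beta^{-3}\ln\beta),\qquad A_1=O(\beta^{-1}),\qquad A_2=O(1),
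\]
and $A_3=4\av p+O(\beta^{-3})$. So $\kappa=0$ forces $8\beta^2\av p=1+O(1/\beta)$. The other conditions in (\ref{R1}) and (\ref{R2}) follow at once.
\end{proof}

From now on $x$ is regular and fixed, and $J$ has law $\PP_x$. By a gauge transformation we take all $x_i\ge0$. Write
\[
n_i=\frac{1-\sigma_i}2,\qquad \xi=\sigma-m=-2(n-p),\qquad U=\av{m\xi},\qquad V=\av{x\xi},
\]
so that $Y=\sum_in_i$. Let $\nu$ be the product measure with mean $m$. Under $\PP_x$ the vector $Jm$ is fixed by (\ref{TAP}), while $\Pi J\Pi=\Pi W_1\Pi$ for a matrix Brownian motion $W_s$ with $W_1$ a GOE matrix. Put
\[
\widetilde W=\Pi W_s\Pi,\qquad M_s(\sigma)=\frac\beta2\,\xi\cdot\widetilde W\xi,\qquad
\Var M_s=\frac{s\beta^2}{2N}|\Pi\xi|^4,\qquad \frac{|\Pi\xi|^2}N=1-q-2U-\frac{U^2}q.
\]
Expanding about $m$ gives the exact identity
\begin{equation}
e^{\beta\sigma\cdot J\sigma/2}=e^{-F(m)}\,\nu(\sigma)\,e^{Ng(U,V)+M_1-\frac12\Var M_1},\qquad
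g=\frac{UV}q-\frac{\av{mx}U^2}{2q^2}+\beta^2U^2\Big(1+\frac U{2q}\Big)^2.\label{exact}
\end{equation}
In the variables $(U,V-\Delta_0U)$, let $\mathsf C$ be $N$ times the covariance matrix under $\nu$, and $\mathsf H$ the Hessian of $g$ at the origin. Then
\begin{equation}
\mathsf C=\begin{pmatrix}A_3&A_1\\A_1&A_2\end{pmatrix},\qquad
\mathsf H=\begin{pmatrix}2\beta^2-\theta/q&1/q\\1/q&0\end{pmatrix},\qquad
\det(I-\mathsf C\mathsf H)=\kappa/q^2.\label{spin}
\end{equation}
The ABM identity is therefore the condition of marginal stability for the mean-field model $\nu e^{Ng}$.

Regularity gives $|U|\le2(Y+k)/N$, $-2\le U\le2k/N$ and $|V|\le C\beta^{-1/2}(Y+k)/k$. We can thus choose $K=1+o_\beta(1)$ with $Ng\le K(Y+k)^2/2k$ for all $\sigma$. For $s\in[0,1]$ and $y\in[-1,\frac1{10}]$, the tied measure is
\begin{equation}
\pi_{s,y}=\frac{\nu e^h}{\cZ_s(y)},\qquad h=h_0+M_s-\tfrac12\Var M_s,\qquad h_0=Ng-\frac K{2k}(Y-k-ky)^2.
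\end{equation}
By construction,
\begin{equation}
h_0\le C(Y+k),\qquad |h_0|+\Var M_s\le C(Y+k)^2/k.\label{hb}
\end{equation}

\medskip
We next show that the tied measures relax quickly. Let $\nabla_if=f|_{n_i=1}-f|_{n_i=0}$. For a positive measure $\pi$, let $P_i$ be the conditional probability that $n_i=1$ given the other spins, and put
\[
\chi_i=P_i(1-P_i),\qquad a_{ij}=\nabla_i\nabla_j\ln\pi,\qquad e_{ij}=e^{a_{ij}}-1,
\]
with $a_{ii}=e_{ii}=0$. The heat-bath generator is $\cL=-\sum_iD_i$, where $D_if=(n_i-P_i)\nabla_if$. Its Dirichlet form is $\cE(f)=\sum_i\pi(\chi_i(\nabla_if)^2)$. The next lemma belongs to the Bochner method of \cite{BCDP}. Wang \cite{Wang} uses a closely related two-spin estimate for the SK model at $\beta<\frac12$.

\begin{lemma}\label{L2}
Let $z_i=\chi_i\nabla_if$. If $\bar e=\max|e_{ij}|$ is small enough, then
\[
\pi((\cL f)^2)\ge\cE(f)-\sum_{i,j}\pi(e_{ij}z_iz_j)-C\sum_{i,j}\pi\big(e_{ij}^2(P_i+P_j)|z_iz_j|\big)-CN\bar e^4\cE(f).
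\]
For linear $f$ the reverse inequality holds with $C$ replaced by $-C$.
\end{lemma}

\begin{proof}
The diagonal terms of $\sum_{i,j}\pi(D_if\,D_jf)$ sum to $\cE(f)$. Fix $i\ne j$ and condition on the other spins. Let $P,\chi,u$ and $P',\chi',u'$ be the values of $P_i,\chi_i,\nabla_if$ and $P_j,\chi_j,\nabla_jf$ at $n_i=n_j=0$. Let $e=e_{ij}$ and $b=\nabla_i\nabla_jf$. Summing over the four configurations,
\begin{align*}
\pi(D_if\,D_jf)&=\frac{\chi\chi'}{1+ePP'}\Big[\frac{(1+e)(b-ePu)(b-eP'u')}{(1+eP)(1+eP')}-euu'\Big],\\
\pi(z_iz_j)&=\chi\chi'\big[uu'+b(Pu+P'u')+O(b^2+|e|r)\big],
\end{align*}
where $r=|b|(|u|+|u'|)+(P+P')|uu'|$. Hence
\[
\pi(D_if\,D_jf+ez_iz_j)=\chi\chi'\big[(1+O(e))b^2+O(e^2r)\big].
\]
This also holds with the values taken at any of the four configurations, since $u,u'$ change by $0$ or $b$, and $P,P',\chi,\chi'$ change by factors $1+O(e)$. Absorb the term $e^2|b|(|u|+|u'|)$ into $b^2$, at a cost $Ce^4(u^2+u'^2)$. Then average and sum over pairs. For linear $f$ we have $b=0$.
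\end{proof}

Call a measure \emph{good} if it, and each of its tilts by $e^{u\cdot n}$ with $\max|u_i|\le N^{-1/3}$, satisfies the weak Poincar\'e inequality \cite{WPI}
\begin{equation}
\Var f\le6\,\cE(f)+e^{-k}\|f\|_\infty^2.\label{WPI}
\end{equation}
To \emph{reveal} $\pi$ is to draw $\sigma\sim\pi$ and condition on its coordinates one at a time, in a uniformly random order.

\begin{lemma}\label{L3}
For each $s$ and $y$, w.o.p.\ the measure $\pi=\pi_{s,y}$ is good, $\pi(Y)\le Ck$, and the probability of meeting a measure that is not good while revealing $\pi$ is at most $e^{-2k}$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the event that $M_s\ge-k$ at $n=0$, that
\begin{equation}
\max|\widetilde W_{ij}|\le N^{-1/2}\ln N,\qquad \big\|(\widetilde W_{ij}^2-s/N)_{ij}\big\|\le N^{-1/3},\label{O1}
\end{equation}
and that every $l\times l$ principal submatrix of $\widetilde W$ has norm at most
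\begin{equation}
C\sqrt{(l/N)\ln(eN/l)}+N^{-1/4}.\label{O2}
\end{equation}
Standard net arguments show that $\Omega$ holds w.o.p. For (\ref{O1}), note that $\widetilde W-W_s$ has entries $O(N^{-1}\ln N)$ w.o.p. On $\Omega$ the single configuration $n=0$ gives $\cZ_s(y)\ge e^{-Ck}$. Using (\ref{hb}) and $\nu(e^{aY})\le\exp(ke^a)$, we find that for any $L\ge1$ and any random set $\cB$,
\begin{equation}
\E[1_\Omega\,\pi(\cB)]\le e^{(C-L)k}+e^{CL^2k}\max_{\sigma:\,Y\le Lk}\PP(\Omega,\ \sigma\in\cB)^{1/2}.\label{fm}
\end{equation}

\emph{Step 1: a crude bound.} Given a set $S$ of pinned sites, attach to each configuration the path that sets the other $n_i$ to zero in increasing order of $i$. Let $\cB(S)$ consist of the configurations for which $Y>C_1k$, or $|h|>C_1k$ somewhere on the path. By (\ref{hb}), (\ref{fm}) and Gaussian tails, $\E[1_\Omega\pi(\cB(S))]\le e^{-5k}$ for a large absolute $C_1$.

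Let $\pi'$ be $\pi$ with the spins of $S$ pinned, and possibly tilted. A path through $n'$ starts at some $n\ge n'$, and $\sum_{n\ge n'}\nu(n)\le e^{2k}\nu(n')$. So the $\pi'$-mass of the paths from $\cB(S)^c$ through an edge is at most $e^{Ck}$ times the conductance of that edge. Cauchy--Schwarz along the paths gives, with an absolute $C_0$,
\begin{equation}
\Var_{\pi'}f\le e^{C_0k}\cE(f)+4\pi'(\cB(S))\|f\|_\infty^2.\label{crude}
\end{equation}

\emph{Step 2: positive curvature.} Let $\mathsf E=(\sqrt{\chi_i\chi_j}\,e_{ij})_{ij}$. Call $\sigma$ \emph{tame} if
\begin{equation}
\sum_iP_i\le2k,\qquad \sum_iP_i^2+\Big|\sum_{i,j}\chi_i\chi_je_{ij}\Big|\le o_\beta(1)k,\qquad \|\mathsf E\|\le\tfrac34.\label{tame}
\end{equation}
Fix constants $L$ and $L'$. We claim that for large $\beta$, a given $\sigma$ with $Y\le Lk$ is tame on $\Omega$ except with probability $e^{-L'k}$. Constants in this step may depend on $L$.

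By (\ref{R2}), $-4\beta^2U=Y/k-1+o_\beta(1)$. The Gaussian vector $H=-2\beta\widetilde W\xi$ has covariance at most $CI$, and $\Var H_i=2sY/k+o_\beta(1)$. Taking differences of $h$, we obtain on $\Omega$
\begin{align}
\ln\frac{P_i}{1-P_i}&=-2x_i+H_i-\frac{sY}k+y+o_\beta(1)+O(p_i+x_i/\beta^2),\label{odds}\\
a_{ij}&=4\beta\widetilde W_{ij}+\frac{(1-s)m_im_j-1+o_\beta(1)}k+O\Big(\frac{x_i+x_j}N\Big).\label{aij}
\end{align}
Let $\eta=\beta^{-1/10}$ and $\Lambda=\ln(1/\eta)$. Call a site \emph{exceptional} if $\tilde p_i>\eta^2$ or $H_i>\Lambda$, and \emph{ordinary} otherwise. Ordinary sites satisfy $P_i\le\omega_i\le2\eta$, where
\[
\omega_i=1_{\tilde p_i\le\eta^2}\;\tilde p_i\exp\big(\min(H_i,\Lambda)-sY/k+y+o_\beta(1)\big)
\]
and the $o_\beta(1)$ is deterministic. We apply Gaussian concentration three times. Each application fails with probability $\exp(-k/o_\beta(1))$.

First, $|(H-\Lambda/2)_+|$ is $1$-Lipschitz in $H$, with mean at most $C\sqrt Ne^{-c\Lambda^2}\le\sqrt k$. It is therefore at most $\frac12\Lambda^{1/4}\sqrt k$. Together with (\ref{R2}), this leaves at most $l_*=\lceil2k\Lambda^{-3/2}\rceil$ exceptional sites.

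Second, $(\sum\omega_i)^{1/2}$ is $C\sqrt\eta$-Lipschitz, and $\E\sum\omega_i\le(e^y+o_\beta(1))k$. Since $e^{1/10}<1.106$, we get $\sum\omega_i\le1.11k$. The bounds on $\sum P_i$ and $\sum P_i^2$ in (\ref{tame}) follow.

Third, let $u$ be a unit vector supported on $l_*$ sites, and let $H'=\sqrt N\,\widetilde Wu$. Then $\Var H_i'\le1+(\Pi u)_i^2$ and $|\Cov(H_i,H_i')|\le C\beta\sqrt{l_*/N}=o_\beta(1)$. Hence $\E\sum\omega_iH_i'^2\le(e^y+o_\beta(1))k$. Moreover
\[
\Big(\sum_i\omega_iH_i'^2\Big)^{1/2}\le\Big(\sum_i\omega_i\min(|H'_i|,\Lambda)^2\Big)^{1/2}+\sqrt{2\eta}\,\big|(|H'|-\Lambda)_+\big|.
\]
The right-hand side is $C\Lambda\sqrt\eta$-Lipschitz in $(H,H')$, and its last term has mean $o_\beta(1)\sqrt k$. So $\sum\omega_iH_i'^2\le1.11k$. We may require this for all $u$ in a $10^{-3}$-net of each support, since these nets contain $e^{Cl_*\ln\beta}=e^{o_\beta(1)k}$ points in total.

Now $e_{ij}=a_{ij}+8\beta^2\widetilde W_{ij}^2+O_\beta(N^{-3/2}\ln^3N)$. By (\ref{O1}), the middle term may be replaced by $(s+o_\beta(1))/k$. This turns $(1-s)m_im_j-1$ in (\ref{aij}) into $(1-s)(m_im_j-1)=O(p_i+p_j)$: the spring cancels the soft mode. We have $\sum\chi_ip_i^2\le\beta^{-1/2}k$ and $\sum\chi_ix_i^2\le2\beta^3k+N$. Bounding the errors in Frobenius norm gives
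\[
\big\|\mathsf E-(4\beta\sqrt{\chi_i\chi_j}\,\widetilde W_{ij})_{ij}\big\|=o_\beta(1).
\]
Split the last matrix into blocks. By (\ref{O2}) the exceptional block has norm $O(\Lambda^{-1/4})$. For the ordinary block, $\omega$ is dominated by a convex combination of vectors $2\eta1_S$ with $|S|\le\lceil k/\eta\rceil$. The squared norm is convex in the left and right weights separately, so (\ref{O2}) gives the bound $O(\sqrt{\eta\ln\beta})$. Since $\chi_i\le\frac14$, the off-diagonal block has norm at most
\[
1.002\cdot2\beta\sqrt{1.11k/N}\le0.747+o_\beta(1).
\]
Thus $\|\mathsf E\|\le\frac34$. The vector $(\sqrt{\chi_i})$ has exceptional part of norm $o_\beta(1)\sqrt k$, so the bound on $\sum\chi_i\chi_je_{ij}$ follows too. This proves the claim.

Let $\cB_*$ be the set of configurations that are not tame. Choosing $L$, then $L'$, then $\beta_0$, we obtain from (\ref{fm}) that $\E[1_\Omega\pi(\cB_*)]\le e^{-(C_0+5)k}$.

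\emph{Step 3: conclusion.} By Markov's inequality, w.o.p.\ the bound
\begin{equation}
\pi'(\cB(S))+e^{C_0k}\pi'(\cB_*)\le e^{-2k}\label{small}
\end{equation}
holds for $\pi'=\pi$, and for all measures met while revealing $\pi$ except with probability $e^{-2k}$. In particular $\pi(Y)\le Ck$. A permitted tilt changes (\ref{small}) by a factor $e^{O(N^{2/3})}$, and $P_i,\chi_i$ by factors $1+o_N(1)$.

Apply Lemma \ref{L2} to such a measure. At a tame configuration, (\ref{O1}) and (\ref{tame}) give
\[
\sum_{i,j}e_{ij}^2P_i|z_iz_j|\le\frac Ck\sum_iP_i|z_i|\sum_j|z_j|+o_N(1)|z|^2\le o_\beta(1)\sum_i\chi_i(\nabla_if)^2.
\]
Hence $\pi'((\cL f)^2)\ge\frac15\cE(f)-r$ for $|f|\le1$, where $r=N^C\pi'(\cB_*)$. For $f_t=e^{t\cL}f$ this implies $\cE(f_t)\le e^{-2t/5}\cE(f)+5r$. Insert this and (\ref{crude}) into $\Var f=\Var f_t+2\int_0^t\cE(f_{t'})\,dt'$ with $t=N^2$. The result is (\ref{WPI}).
\end{proof}

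A Poincar\'e inequality will control the escape while $X$ is bounded. To follow it over a macroscopic distance we need a transport--information inequality \cite{GLWY}. We derive one by pinning a spin at a time, in the manner of \cite{LY}. Write $\pi_y=\pi_{1,y}$. Changing $y$ by at most $1/k$ is a linear tilt of size $O_\beta(1/N)$, which changes the density by at most a factor $C_\beta$. So it suffices to apply Lemma \ref{L3} on the grid $y\in\mathbb Z/k$.

\begin{lemma}\label{L4}
W.o.p., for all $y$ and all $|f|\le1$, the measure $\pi_y$ satisfies
\[
|\Cov(f^2,Y)|\le C_\beta\sqrt N\Big(\sqrt{\pi_y(f^2)\,\cE(f)}+e^{-k}\Big).
\]
\end{lemma}

\begin{proof}
Here $a_{ij}=4\beta J_{ij}-K/k=4\beta\widetilde W_{ij}+O_\beta((1+x_i+x_j)/N)$ does not depend on $\sigma$. By (\ref{O1}) and (\ref{O2}), the matrices $(a_{ij})$ and $(a_{ij}^2)$, restricted to any $l$ sites, have norm at most $\alpha_l=C_\beta(l/N)^{1/4}$. Let $\pi$ be $\pi_y$ with all but $l$ spins pinned, and let sums run over the free sites. Put $\|\Theta\|_*=\max_\sigma|\nabla\Theta|$. Since $\nabla_jP_i=\chi_i(a_{ij}+O(a_{ij}^2))$,
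\begin{equation}
\Big|\nabla\sum_iu_iP_i\Big|^2\le C\alpha_l^2\sum_iu_i^2\chi_i^2.\label{gradP}
\end{equation}

Let $\varepsilon_\pi$ be $l$ times the probability that revealing $\pi$ meets a pinning, the initial one included, at which the grid measure is not good. Let $T_l<\infty$ be the least constant such that, for all such $\pi$, all $\Theta$ and all $|f|\le1$,
\[
|\Cov(f^2,\Theta)|\le T_l\|\Theta\|_*\,\mathcal I,\qquad \mathcal I=\sqrt{\pi(f^2)\cE(f)}+\varepsilon_\pi.
\]
If the initial pinning is not good, this holds with constant $1$, because $\Theta$ oscillates by at most $l\|\Theta\|_*$. Suppose then that it is good.

We first show that $b_i=\Cov(\Theta,n_i)/\Var n_i$ satisfies $|b|\le C_\beta\|\Theta\|_*$. The log-odds $\ell_i=\ln(P_i/(1-P_i))$ is linear in $n$, with coefficients $a_{ij}$. By (\ref{WPI}) it has variance at most $C_\beta$ under each tilt $e^{a\ell_i}$ with $|a|\le2$. So $\pi(e^{2|\ell_i-\pi(\ell_i)|})\le C_\beta$. Since $\ln\chi_i$ is a $1$-Lipschitz function of $\ell_i$,
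\[
\pi(\chi_i^2)\le C_\beta\pi(\chi_i)^2\le C_\beta(\Var n_i)^2.
\]
Also $\Var n_i\ge e^{-C_\beta\sqrt N}$. For a unit vector $u$, put $\hat u_i=u_i/\Var n_i$. Then
\[
u\cdot b=\sum_i\pi(\hat u_i\chi_i\nabla_i\Theta)+\Cov\Big(\Theta,\sum_i\hat u_iP_i\Big).
\]
Both terms are at most $C_\beta\|\Theta\|_*$, by Cauchy--Schwarz, (\ref{WPI}) and (\ref{gradP}).

Next let $b_i'=\Cov(f^2,n_i)=\pi(\chi_i\nabla_if^2)+\Cov(f^2,P_i)$. By Cauchy--Schwarz the first terms form a vector of squared length at most $\pi(f^2)\cE(f)$. So (\ref{gradP}) gives $|b'|\le(1+C\alpha_lT_l)\mathcal I$.

Finally, average over $i$ the identity $\Cov(f^2,\Theta)=\pi(\Cov(f^2,\Theta\mid n_i))+b_ib'_i$. Pinning a random site multiplies the means of $\cE(f)$ and $\varepsilon_\pi$ by $1-1/l$. Therefore
\[
T_l\le\max\Big\{1,\ \Big(1-\frac1{2l}\Big)T_{l-1}+\frac{C_\beta}l(1+\alpha_lT_l)\Big\}.
\]
For $T_l'=\max(T_l,2C_\beta,1)$ this gives $T_l'\le T_{l-1}'/(1-C_\beta\alpha_l/l)$. Since $\alpha_l/l=o_N(1)$ and $\sum_l\alpha_l/l\le C_\beta$, the constant $T_N$ is bounded. Take $\Theta=Y$, and note that $\varepsilon_{\pi_y}\le e^{-k}$ by Lemma \ref{L3}.
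\end{proof}

\medskip
We now compute the free energy of the tied measures, starting with the deterministic case $s=0$. Let
\[
\mathbf o=\big(-N\pi(U)/2k,\ \pi(V),\ \pi(Y)/k-1\big),\qquad \pi=\pi_{0,y}.
\]
By Lemma \ref{L3}, $|\mathbf o|\le C$, and $U$, $V$ and $Y/N$ have variance $O_\beta(1/N)$. Expand the identity $\pi(n_i)=\pi(P_i)$ to second order about their means. This gives $\pi(n_i)=\bar n_i+O_\beta(N^{-1}\ln^2N)$, where
\[
\ln\frac{\bar n_i}{1-\bar n_i}=-2x_i-2m_i\partial_Ug-2x_i\partial_Vg+K(y-\mathbf o_3).
\]
Thus, up to an error $O_\beta(N^{-1}\ln^3N)$, the vector $\mathbf o$ is a fixed point of
\[
\Psi(\mathbf o,y)=\sum_i(\bar n_i-p_i)\,\big(m_i/k,\ -2x_i/N,\ 1/k\big).
\]
By (\ref{R2}), under the weights $\tilde p_i/k$ both $p_i$ and $x_i/\beta$ tend to zero in probability as $\beta\to\infty$. Also $\av{x\tilde p}=o_\beta(1)$ by Cauchy--Schwarz. By bounded convergence, $\Psi$ tends in $C^3$ on compact sets to
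\[
\big(e^{\mathbf o_1-2\mathbf o_2-\mathbf o_3+y}-1\big)\,(1,0,1).
\]
This map has the unique fixed point $(e^y-1)(1,0,1)$, and its Jacobian is nilpotent. So for large $\beta$, $\Psi$ has a unique fixed point in $\{|\mathbf o|\le C\}$. It is within $o_\beta(1)$ of the limiting one in $C^3[-1,\frac1{10}]$, and within $O_\beta(N^{-1}\ln^3N)$ of the actual means.

Let $Q(y)$ be its third component, the analogue of the curve $Q(q)$ of ABM. At $y=0$ the fixed point is exactly zero. Differentiating the first two equations there gives
\[
(I-\mathsf M)(\mathbf o_1',\mathbf o_2')^{\sf T}=K(1-Q'(0))\,\mathbf c,
\]
where $\mathsf M$ is similar to $\mathsf C\mathsf H$. Up to $o_\beta(1)$, the matrix $I-\mathsf M$ has rows $(0,2)$ and $(0,1)$, and $\mathbf c=(1,0)^{\sf T}$. Multiply by the adjugate of $I-\mathsf M$, and use (\ref{spin}) and (\ref{R3}). Altogether,
\begin{equation}
Q(0)=0,\qquad Q'(0)=1+O_\beta(N^{-2/5}),\qquad Q''(y)=e^y+o_\beta(1).\label{Q}
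\end{equation}

\begin{lemma}\label{L5}
W.o.p., $\ln\cZ_1(0)=O_\beta(\ln N)$, and for all $y$ on the grid
\[
|\pi_y(\xi)|\le C_\beta(1+|y|\sqrt N),\qquad
\pi_y(Y)=k+kQ(y)+O_\beta\big(N|y|^3+N^{3/5}|y|+N^{1/10}\big).
\]
\end{lemma}

\begin{proof}
At $s=0$ the last two bounds follow from the above. Also $\nu(h_0)\le\ln\cZ_0(0)\le\pi_{0,0}(h_0)$ by Jensen's inequality, and both sides are $O_\beta(1)$.

We switch on the disorder by stochastic calculus, as in \cite{CN}. Write $\pi=\pi_{s,y}$, $b=\pi(\xi)$ and $\Xi=\Pi\xi\xi^{\sf T}\Pi$. It\^o's formula gives
\begin{align}
d\pi(f)&=\frac\beta2\tr\big(\Cov(f,\Xi)\,dW_s\big)-\frac{\beta^2}{2N}\tr\big(\Cov(f,\Xi)\,\pi(\Xi)\big)ds,\label{ito}\\
d\ln\cZ_s&=\frac\beta2\tr\big(\pi(\Xi)\,dW_s\big)-\frac{\beta^2}{4N}\|\pi(\Xi)\|_F^2\,ds.\label{ito2}
\end{align}
All coefficients are $O_\beta(N^3)$ for the functions used below. By Lemma \ref{L3} and Fubini's theorem, w.o.p.\ the times at which $\pi$ is not good have measure at most $N^{-100}$. They can be ignored. At good times, (\ref{WPI}) gives $\|\Cov(\xi)\|\le C$, and for symmetric $\mathsf S$,
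\[
\Var(\xi\cdot\mathsf S\xi)\le C(\|\mathsf S\|_F^2+|\mathsf Sb|^2).
\]
Hence, for $f=u\cdot\xi$, the martingale in (\ref{ito}) has quadratic variation at rate at most $C_\beta|u|^2(1+|b|^2)/N$. Taking $\mathsf S=\pi(\Xi)$ shows that the drift is at most $C_\beta|u|(\sqrt N+|b|^3)/N$.

Since $|b|^2\le4N$, the process $\ln(1+|b|^2)$ has drift at most $C_\beta$ and quadratic variation at most $C_\beta/N$. So w.o.p.\ $|b|\le C_\beta(1+|y|\sqrt N)$ for all $s$. For $f=Y$ the drift is then $O_\beta(1+N|y|^3)$, and the quadratic variation is $O_\beta(1+Ny^2)$. At $y=0$ we have $\|\pi(\Xi)\|_F^2\le C_\beta N$ in (\ref{ito2}). The exponential martingale inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of parts (a) and (b)]
Put $v=k^{1/3}y$. We now index the tied measures and their Dirichlet forms by $v$. Let $\Gamma$ be the centred Gaussian density of variance $1/(Kk^{1/3})$. By (\ref{exact}),
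\begin{equation}
G(\sigma)\,\Gamma(X(\sigma)-v)=Z(v)\,\pi_v(\sigma),\label{mix}
\end{equation}
where $Z(v)$ is proportional to $\cZ_1(y)$. The mean $\pi_v(Y)$ increases with $v$, so its estimate in Lemma \ref{L5} extends off the grid. With $\gamma=KQ''(0)/6$, (\ref{Q}) gives
\begin{equation}
\frac{Z'}Z=Kk^{-1/3}\big(\pi_v(Y)-k-ky\big)=3\gamma v^2+O_\beta\big(N^{-1/3}|v|^3+N^{-1/15}(1+|v|)\big).\label{prof}
\end{equation}
Let $v_+=2\epsilon k^{1/3}$ and $I=[-v_+,v_+]$. For small $\epsilon(\beta)$,
\begin{equation}
v^2/3-o_N(1)\le Z'/Z\le v^2+o_N(1)\qquad\text{on }I.\label{prof2}
\end{equation}

For grid points $y\le-\epsilon/4$, Markov's inequality gives $\cZ_1(y)\le e^{\sqrt N}\cZ_0(y)$ w.o.p. Since $(\ln\cZ_0)'=Kk(Q(y)-y)+O_\beta(\ln^3N)$, this is at most $e^{-c_\beta N}$ by (\ref{Q}). Hence
\begin{equation}
G\big(Y\le(1-\epsilon/2)k\big)\le e^{-c_\beta N}Z(0),\qquad G\big(|X-v|\le k^{-1/6}\big)\le Ck^{-1/6}Z(v),\label{tail}
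\end{equation}
where the second bound is immediate from (\ref{mix}).

Regard (\ref{mix}) as a joint measure for $(\sigma,v)$. Given $\sigma$, the difference $X-v$ tends to zero in probability. The same is true given a bounded $v$, by (\ref{prof}) and (\ref{WPI}). So the two marginals are asymptotically equal on bounded intervals. The left tail is controlled by (\ref{prof2}) and (\ref{tail}). Thus
\[
G(X\le a)/Z(0)=\int_{-\infty}^ae^{\gamma v^3}dv+o_N(1).
\]
Setting $a=0$ identifies $Z(0)$. This proves (b), and shows that $Z=Z_\gamma+o_N(1)$ on bounded sets.

The sum in (a) equals $e^{-F(m)}\cZ_1(0)\Gamma(0)/Z(0)$, which gives the free energy. Apart from a mass $e^{-c_\beta N}$, (\ref{mix}) and (\ref{tail}) show that
\begin{equation}
\mu\le3\int_{-v_+}^0Z(v)\,\pi_v\,dv.\label{dom}
\end{equation}
By Lemma \ref{L5} and (\ref{WPI}), $\|\pi_v(\xi\xi^{\sf T})\|\le C_\beta(1+N^{1/3}v^2)$. Integrating completes (a).
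\end{proof}

\medskip
It remains to release the spring. Let $\cE_G$ be the Dirichlet form of $G$. An edge whose endpoints have weights $a,a'$ has conductance $aa'/(a+a')$. This function is concave and homogeneous, so (\ref{mix}) gives
\begin{equation}
\int_IZ(v)\,\cE_v(f)\,dv\le\cE_G(f).\label{cond}
\end{equation}
We combine this with a one-dimensional inequality, as in the two-scale method \cite{GOVW}. For $b(v)=6+v+v^2$, (\ref{prof2}) gives $(bZ)'\ge c(1+v^4)Z$ on $I$. Integration by parts and Cauchy--Schwarz then yield, for any smooth $\phi$,
\begin{equation}
\int_I(1+v^4)\big(\phi-\phi(v_+)\big)^2Z\,dv\le C\int_I\phi'^2Z\,dv.\label{H1}
\end{equation}
For $|f|\le1$, put $\phi_1=\pi_v(f)$ and $\phi_2=(\pi_v(f^2)+e^{-k})^{1/2}$. We have $\frac d{dv}\pi_v(f)=Kk^{-1/3}\Cov(f,Y)$, and $\Var Y\le Ck$ because $\cE_v(Y)\le\pi_v(Y)$. So (\ref{WPI}) and Lemma \ref{L4} give
\begin{equation}
\phi_1'^2\le Ck^{1/3}\big(\cE_v(f)+e^{-k}\big),\qquad \phi_2'^2\le C_\beta k^{1/3}\big(\cE_v(f)+e^{-k}\big).\label{phi}
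\end{equation}

\begin{lemma}\label{L6}
If $|f|\le1$ and $f$ vanishes outside $\mathcal S=\{|Y-k|<\epsilon k\}$, then
\[
G\big((1+|X|)^{7/2}f^2\big)\le Ck^{1/3}\cE_G(f)+e^{-k/2}.
\]
\end{lemma}

\begin{proof}
On $I$ we have $Z\le CZ(v_+)\le e^{k/4}$. By (\ref{mix}), $Z(v_+)\pi_{v_+}(f^2)\le e^{-c_\beta N}G(f^2)$. Apply (\ref{H1}) to $\phi_2$ and to $\phi_1$, and use (\ref{cond}) and (\ref{phi}). For $\phi_1$, write $\pi_v(f^2)=\phi_1^2+\Var f$ and use (\ref{WPI}). Up to errors $e^{-c_\beta N}G(f^2)+e^{-2k/3}$, we obtain for fixed $r\ge1$
\begin{align*}
\int_I(1+v^4)\,\pi_v(f^2)Z\,dv&\le C_\beta k^{1/3}\cE_G(f),\\
\int_{-r}^r(1+v^4)\,\pi_v(f^2)Z\,dv&\le C(k^{1/3}+r^4)\,\cE_G(f).
\end{align*}
Take $r=C_\beta^2$, so that $|v|^{7/2}\le v^4/C_\beta$ for $|v|\ge r$. Then $\int_I(1+|v|)^{7/2}\pi_v(f^2)Z\,dv\le Ck^{1/3}\cE_G(f)$, with the same errors. By (\ref{mix}) this integral is at least $c\,G((1+|X|)^{7/2}f^2)$, which absorbs the first error.
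\end{proof}

\begin{proof}[Proof of part (c)]
The law of $\sigma_t$ has density at most $1$ with respect to $G$. Let $\tau'$ be the exit time from $\mathcal S$. By (\ref{tail}), $\min(\tau,N)=\min(\tau',N)$ except with exponentially small probability. Let $u_t\in[0,1]$ be the density of the process killed at $\tau'$. Define
\[
\mathcal F(u)=\int_0^u(2-\ln u')^{-1/9}du',\qquad \mathcal G(u)=\int_0^u\sqrt{\mathcal F''(u')}\,du'.
\]
Then $cu(2-\ln u)^{-10/9}\le\mathcal G(u)^2\le1$. By Cauchy--Schwarz on each edge,
\[
\frac d{dt}G(\mathcal F(u_t))=-\cE_G(u_t,\mathcal F'(u_t))\le-\cE_G(\mathcal G(u_t)).
\]
Since $G(\mathcal F(u_0))\le1$, we get $\int_0^\infty\cE_G(\mathcal G(u_t))\,dt\le1$.

Fix $L\ge1$. The configurations with $u_t<e^{-L-|X|^3}$ carry probability at most $Ce^{-L}$, by (\ref{prof2}) and (\ref{tail}). At all others,
\[
(1+|X|)^{7/2}\mathcal G(u_t)^2\ge cL^{-10/9}(1+|X|)^{1/6}u_t.
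\]
Apply Lemma \ref{L6} to $\mathcal G(u_t)$ and integrate in time. For fixed $a\ge1$ and $r\ge0$,
\begin{equation}
k^{-1/3}\int_0^{ak^{1/3}}P_\mu\big(\tau'>t,\ |X(\sigma_t)|\ge r\big)\,dt\le Cae^{-L}+\frac{CL^{10/9}}{(1+r)^{1/6}}+o_N(1).\label{occ}
\end{equation}
With $r=0$ and $L=1+\ln a$, this gives $P_\mu(\tau>ak^{1/3})\le Ca^{-1/3}+o_N(1)$.

For the lower bound, suppress all jumps out of $\{X\le1\}$. This does not affect $\tau_0$. The modified chain is reversible, and by (b) its stationary law is at least $c\mu$. In stationarity its mean jump rate is at most $4k$, because downward jumps occur at rate at most $Y$. The forward--backward martingale decomposition \cite{LZ} and Doob's inequality therefore give
\[
E_\mu\sup_{t\le k^{1/3}/a}|X(\sigma_t)-X(\sigma_0)|^2\le C/a.
\]
By (b), $\mu(X>-a^{-1/3})\le Ca^{-1/3}+o_N(1)$. Chebyshev's inequality now gives $P_\mu(\tau_0<k^{1/3}/a)\le Ca^{-1/3}+o_N(1)$.

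Finally let $f$ be the density of $\sigma_t$ without killing. Then $G(f)=1$, $\cE_G(f)\le1/2t$ and $P_\mu(\sigma_t\in\mathsf B)=\mu(f)$. Moreover $\phi_1(v_+)\le\Gamma(0)/Z(v_+)\le e^{-c_\beta N}$. The last assertion of (c) follows from (\ref{dom})--(\ref{phi}) and Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of part (d)]
Consider any sequence with $\beta\to\infty$, and with $N$ growing fast enough that the errors $o_N(1)$ vanish. We must show that $\tau'/k^{1/3}\to\zeta$ in law.

We first sharpen (\ref{phi}) for bounded $v$. Here $K\Var Y=d\pi(Y)/dy$, and $\pi(Y)=k+ky+O(k^{1/3})$ by (\ref{prof}). So the average of $K\Var Y$ over a $y$-interval of length $N^{-3/5}$ is $(1+o_N(1))k$. By (\ref{WPI}) the third central moment of $Y$ is $O(N^{3/2})$, so $\Var Y$ varies by only $O(N^{9/10})$ on that interval. Hence $\Var Y=(1+o(1))k$.

Next, (\ref{tame}) gives $\cE_v(Y)=\pi_v(Y-\sum P_i^2)=(1+o(1))k$. The linear case of Lemma \ref{L2}, with (\ref{tame}), gives $\pi_v((\cL Y)^2)=(1+o(1))k$. Expanding the square, we find that $\Theta=\cL Y+Y-\pi_v(Y)$ has $\pi_v(\Theta^2)=o(k)$. Since $\Cov(f,Y)=\cE_v(f,Y)+\Cov(f,\Theta)$,
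\begin{equation}
\phi_1'^2\le(1+o(1))\,k^{1/3}\big(\cE_v(f)+e^{-k}\big).\label{sharp}
\end{equation}

Let $\mathcal R_\lambda$ be the resolvent of the killed dynamics, with time measured in units of $k^{1/3}$. Let $\psi$ be a step function of compact support, regarded as a function of $X$. Then
\begin{equation}
G(\psi\,\mathcal R_\lambda\psi)=\max_f\big\{2G(f\psi)-\lambda G(f^2)-k^{1/3}\cE_G(f)\big\},\label{var}
\end{equation}
where $f$ vanishes outside $\mathcal S$. We claim that this converges to
\begin{equation}
\sup_{\phi\in C_c^\infty}\int\big(2\phi\psi-\lambda\phi^2-\phi'^2\big)Z_{1/6}\,dv.\label{var2}
\end{equation}

For the lower bound take $f=\phi(X)$. A conductance is at most the weight of the upper endpoint of its edge, so
\[
\cE_G(f)\le G\big(Y\,[\phi(X)-\phi(X-k^{-2/3})]^2\big),
\]
and part (b) applies.

For the upper bound let $f$ be the maximizer. It is bounded by $\|\psi\|_\infty/\lambda$, and $G(f^2)+k^{1/3}\cE_G(f)$ is bounded. By (\ref{cond}) and (\ref{sharp}), along a subsequence $\phi_1$ converges locally uniformly to some $\phi$. These bounds and Jensen's inequality give
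\[
\int(\lambda\phi^2+\phi'^2)Z_{1/6}\,dv\le\liminf\big[\lambda G(f^2)+k^{1/3}\cE_G(f)\big].
\]
Also $G(f\psi)\to\int\phi\psi Z_{1/6}\,dv$, by (\ref{mix}) and the closeness of $X$ and $v$. Cutting off and smoothing $\phi$ proves the claim.

Expression (\ref{var2}) is the quadratic form of the resolvent of $\partial_v^2+\frac12v^2\partial_v$, killed at explosion. By polarization, the matrix elements between $1_{[-r',0]}$ and $1_{[-r,r]}$ converge. We may let $r'\to\infty$ by (b), and $r\to\infty$ by (\ref{occ}), whose constants are absolute. Hence, for every $\lambda>0$,
\[
\int_0^\infty e^{-\lambda t}P_\mu(\tau'>tk^{1/3})\,dt\longrightarrow\int_0^\infty e^{-\lambda t}\,\PP(\zeta>t)\,dt.
\]
This proves (d) under $\PP_x$. All estimates are uniform over regular $x$, so Lemma \ref{L1} transfers (a)--(d) to $\mathbf P_N$.
\end{proof}

The theorem does not distinguish minima from saddles. Thermal fluctuations spread the state over a range $N^{-1/3}$ in $Y/N$, and the linear term in (\ref{prof}), which decides the sign of the curvature, is negligible on that scale. The lifetime is set by diffusion across the flat part of the profile, and the precise size of the vanishing TAP barrier does not enter.

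Two restrictions should be kept in mind. The ensemble is annealed. For a typical sample, Markov's inequality shows that the exceptional states number at most $N^{-D}$ times the \emph{mean} number of TAP states, but we have not compared this with the number present in that sample. The temperature is also low. The identities (\ref{exact}) and (\ref{spin}) hold at every temperature, so we expect the exponent $1/3$ throughout $T<T_c$, but our proof relies on the flipped spins being dilute. Nothing is claimed here about the states of lowest free energy.

We conclude that at low temperature the annealed BM complexity counts actual states of the spin system. They are spinodal states, and their lifetime grows as $N^{1/3}$.

\end{document}
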